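# The Statistical Price of Hyperparameter Tuning with Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The best known way to choose among $m$ differentially private learners doubles the privacy parameter under pure differential privacy. For $\rho$-concentrated learners, it adds a term of order $\sqrt{\rho\log m}$ to the Rényi privacy parameter. Existing lower bounds leave open whether these costs disappear on large i.i.d. datasets, where non-private model selection needs only $O(\log m)$ extra samples. We show that they do not. In the high-privacy regime, matching the best candidate can require twice as much data under pure differential privacy, and $\Omega(\sqrt{\log m})$ times as much under concentrated differential privacy. These lower bounds hold for noiseless binary classification, at arbitrarily large sample sizes, against every algorithm, whether or not it runs the candidates. The factor two is exact, and the factor $\sqrt{\log m}$ is tight up to constants.

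## 1 Introduction

Learning algorithms that satisfy differential privacy (DP) (Dwork et al., 2006), such as DP-SGD (Abadi et al., 2016), are usually run under many hyperparameter settings before one model is released. Liu & Talwar (2019) and Papernot & Steinke (2022) showed how to account for this: make a random number of runs and release only the best. The resulting guarantee is far better than composition, but the privacy parameter still grows by a factor of two or more.

Without privacy, tuning is statistically cheap. We train all $m$ candidates on the same $n$ examples and compare them on $O(\log m)$ more, so the relative cost vanishes as $n$ grows. One might expect the same with privacy. The choice of a candidate is only $\log m$ bits, and a large dataset ought to determine those bits with almost no dependence on any one person.

*Does private hyperparameter tuning become free on large datasets?* We show that in general it does not, and we determine its price.

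### 1.1 Our Contributions

- **We show that tuning multiplies the sample complexity of private learning.** We construct $m$ learners satisfying $\rho$-zCDP such that, for every target in a class, one of them recovers the target exactly from $n$ samples. Any single $O(\rho)$-zCDP learner needs $\Omega(n\sqrt{\log m})$ samples even to reach 49% error. Under pure DP we obtain the factor $2-\eta$ for any $\eta>0$. Under $(\varepsilon,\delta)$-DP we obtain $\Omega(\log m/\log(1/\delta))$. In each case $n$ may tend to infinity while $m$, the accuracy and the privacy parameters stay fixed.

- **We show that the pure and concentrated bounds are tight.** For every $\varepsilon$, giving each run a fresh random half of the data makes tuning exactly $\varepsilon$-DP, so $2n+O(1)$ samples suffice. Random repetition with subsampling is therefore asymptotically optimal, in the worst case, among all private learning algorithms.

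### 1.2 Background and Related Work

Two datasets are neighbours if one is obtained by adding an example to the other. An algorithm $A$ is $(\varepsilon,\delta)$-DP if $\mathbb P[A(x)\in S]\le e^\varepsilon\,\mathbb P[A(x')\in S]+\delta$ for all neighbours $x,x'$ and all events $S$. We write $\varepsilon$-DP when $\delta=0$. It is $(\lambda,\varepsilon)$-RDP if the Rényi divergence satisfies $\mathrm D_\lambda(A(x)\|A(x'))\le\varepsilon$ for all neighbours (Mironov, 2017). It is $\rho$-zCDP if it is $(\lambda,\rho\lambda)$-RDP for all $\lambda>1$ (Bun & Steinke, 2016).

The *advantage* $\mathrm{adv}(A)$ is the supremum, over neighbours, of the total variation distance between $A(x)$ and $A(x')$. It is at most $\varepsilon+\delta$ under $(\varepsilon,\delta)$-DP and at most $\sqrt{\rho/2}$ under $\rho$-zCDP.

Our starting point is Corollaries 3 and 4 of Papernot & Steinke (2022). Draw $K$ from the logarithmic distribution with parameter $\gamma\in(0,1)$, whose generating function is $f(u)=\log(1-(1-\gamma)u)/\log\gamma$. Return the best of $K$ runs of a base algorithm. If the base algorithm is $\varepsilon$-DP, the result is $2\varepsilon$-DP. If it is $\rho$-zCDP with $\rho\le\log(1/\gamma)$, their bound implies that the result is

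$$\Big(\lambda,\ \rho\lambda+4\sqrt{\rho\log(1/\gamma)}\Big)\text{-RDP for all }\lambda>1.\tag{1}$$

For $m$ candidates and constant failure probability, $\log(1/\gamma)=O(\log m)$ suffices. Later work refines and extends this method (Cohen et al., 2023; Wang et al., 2023; Koskela et al., 2024; Ghazi et al., 2025). Another line of work lowers the cost by tuning on a subsample or a proxy and transferring the hyperparameters (Koskela & Kulkarni, 2023; Wang et al., 2026). Our results show that no such method can remove the cost for all learners.

The closest lower bound is that of Liu & Talwar (2019, Appendix D). They show that the factor two is needed by a selection procedure that must pick out a good candidate on every dataset. Papernot & Steinke (2022, Appendix D) and Xiang et al. (2024) give tight examples for the repetition algorithm itself. None of these constrains a learner that needs only low population error and may output any model. Lower bounds for private selection (Steinke & Ullman, 2017) do apply to such learners, but they are additive (Section 3.2). Cai et al. (2025) prove costs of adapting to unknown smoothness in federated density estimation. Our setting has a trusted curator and a loss that is easy to estimate on held-out data.

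## 2 Motivation

We begin with an informal picture. Suppose the possible targets are the midpoints of the edges of a $B$-regular tree, and that moving from a midpoint to an endpoint takes $t$ additions or removals of examples. The number of targets within $R$ changes of a dataset then grows like $e^{hR}$, where $h=(\log B)/(2t)$.

Colour the targets with $m$ colours so that targets of the same colour are about $(\log m)/h$ changes apart. The colour is our hyperparameter. A learner that is given the colour can output a target of that colour at distance $R$ with probability about $e^{-hR}$, and otherwise fail. It never renormalizes, so its privacy loss is about $h$. Under zCDP it can use probabilities $e^{-\rho R^2}$. These need to beat the growth only when $R\gtrsim(\log m)/h$, so $\rho\approx h^2/\log m$ is enough.

A learner that is not given the colour must succeed at every midpoint. Its output lies on one side of the target edge. Move to the endpoint on the opposite side, where $B$ edges share a total probability of one. Some event should lose a factor of about $B$ in probability over these $t$ changes, which forces privacy loss $2h$.

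This argument fails on an actual tree, because the learner can always shift its answer towards a fixed root. Moreover, constant error allows it to miss the target by $\Omega(n)$ changes. We need a class that grows as slowly as a tree but has no such escape direction, even at that scale.

## 3 Our Results

### 3.1 Problem Formulation

A *problem* is a class $\Theta$ of Boolean functions on a finite domain. A *sample of size $n$* from $\theta$ consists of $\mathsf{Poisson}(n)$ independent uniform points labelled by $\theta$. A learner maps datasets to arbitrary Boolean functions, and its privacy guarantee must hold on all datasets. The error of an output is the fraction of the domain on which it disagrees with $\theta$.

**Definition 1.** Learners $M_1,\dots,M_m$ *cover* $\Theta$ with $n$ samples if, for every $\theta\in\Theta$, some $M_j$ outputs $\theta$ with probability at least $0.99$ on a sample of size $n$ from $\theta$. A learner is *$\alpha$-accurate* with $n'$ samples if, for every $\theta\in\Theta$, it has error at most $\alpha$ with probability at least $1/2$ on a sample of size $n'$.

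Any tuning method that comes within $\alpha$ of the best member of a covering family yields an $\alpha$-accurate learner. Our lower bounds apply to all accurate learners. They may know $\Theta$ and the candidates, use unlimited computation, and conceal which hyperparameter they chose.

### 3.2 Strawman approach: reduce from selection

Tuning includes selection among $m$ fixed classifiers, so we could try to use lower bounds for that task. However, the exponential mechanism solves it to accuracy $\alpha$ with $O(\log m\cdot(\alpha^{-2}+(\alpha\varepsilon)^{-1}))$ samples. A bound obtained this way is $o(n)$ when $m$, $\alpha$ and $\varepsilon$ are fixed. To lose a constant fraction of the data, the leakage must come from the model itself and must survive any change that keeps the model accurate.

### 3.3 Our learning problem

Let $H=(V,E)$ be a connected graph with a root $o$. For $W\subseteq E$, let $\partial W$ be the set of vertices of odd degree in $W$. We call $W$ a *state* with *head* $u$ if $\partial W=\{o\}\triangle\{u\}$. A *move* is an unordered pair of states $\{W,W\triangle\{e\}\}$, where $e$ is incident to the head of $W$. It carries the head across $e$, and we call its two states adjacent.

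Fix $k\ge4|E|$. We encode a state $W$ as the vector $(\mathbf 1_W,\mathbf 1_W,0)\in\{0,1\}^k$. We encode a move $\{W,W\cup\{e\}\}$ as $(\mathbf 1_W,\mathbf 1_{W\cup\{e\}},0)$. A move is thus at Hamming distance one from each of its two states.

Fix $J\ge1$. A vector $v$ defines the function $(i_1,\dots,i_J)\mapsto v_{i_1}\oplus\dots\oplus v_{i_J}$ on the domain $[k]^J$. Two of our vectors have Hamming distance $d\le k/2$, and their functions disagree on a fraction

$$\pi(d)=\tfrac12\big(1-(1-2d/k)^J\big)\in[d/k,\ Jd/k]\tag{2}$$

of the domain. The class $\Theta$ is the set of all moves. We take $H$ to be a pruned sparse random graph.

The states are those of the worm algorithm (Prokof'ev & Svistunov, 2001). They also form the $\mathbb Z_2$-homology cover of $H$, which Arzhantseva et al. (2012) used to build coarsely non-amenable spaces that embed in Hilbert space. We take from their work the idea that such a cover has no escape direction.

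### 3.4 Main Results

**Theorem 2 (Main Result – Concentrated and Rényi DP).** There is an absolute constant $c>0$ with the following property. Let $m\ge1/c$, $0<\rho\le c/\log m$ and $n\ge1/(c\sqrt\rho)$. Then some problem is covered with $n$ samples by $m$ learners that are $\rho$-zCDP, while every learner $A$ that is $0.49$-accurate with $n'$ samples satisfies

$$\mathrm{adv}(A)\ \ge\ t:=c\cdot\frac n{n'}\sqrt{\rho\log m}.$$

Consequently, if $A$ is $\rho'$-zCDP then $n'\ge c\,n\sqrt{(\rho/\rho')\log m}$. If $A$ is $(\lambda,\varepsilon')$-RDP then $\varepsilon'\ge\min\{\lambda t^2/4,\ t/2\}$.

For $n'=O(n)$, this matches (1) up to a constant at every order $\lambda$ between $1/\sqrt{\rho\log m}$ and $\sqrt{(\log m)/\rho}$. Above that range, (1) is within a constant factor of the guarantee for a single run.

For pure DP we obtain the sharp constant.

**Theorem 3 (Main Result – Pure DP).** For every $\eta\in(0,1)$ there are $m\in\mathbb N$ and $c>0$ with the following property. Let $0<\varepsilon\le c$ and $n\ge1/(c\varepsilon)$. Then some problem is covered with $n$ samples by $m$ learners that are $\varepsilon$-DP, while every $(\varepsilon',c\varepsilon')$-DP learner that is $c$-accurate with $n'\ge n$ samples satisfies

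$$\varepsilon'n'\ \ge\ (2-\eta)\,\varepsilon n.$$

Thus the product of the privacy parameter and the sample size must double, even if the tuner is allowed a constant $\delta$.

For $(\varepsilon,\delta)$-DP candidates, the constant-factor guarantees for random repetition multiply $\delta$ by the number of runs, so they require $\delta\ll1/m$. Some polynomial relation between $\delta$ and $m$ is unavoidable.

**Theorem 4 (Approximate DP).** There is an absolute constant $c>0$ with the following property. Let $m\ge1/c$, $0<\delta\le c$, $0<\varepsilon\le\min\{1,c\log(1/\delta)/\log m\}$ and $n\ge\log(1/\delta)/(c\varepsilon)$. Then some problem is covered with $n$ samples by $m$ learners that are $(\varepsilon,\delta)$-DP, while every learner $A$ that is $0.49$-accurate with $n'$ samples satisfies

$$\mathrm{adv}(A)\ \ge\ c\cdot\frac n{n'}\cdot\frac{\varepsilon\log m}{\log(1/\delta)}.$$

These theorems are proved in Appendix B.2.

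### 3.5 Generic Bound for Any Privacy Definition

All three theorems come from one lemma, which makes Section 2 precise.

**Lemma 5 (Generic Bound).** For every $\eta\in(0,1)$ there is $C\ge1$ such that the following holds whenever $0<h\le1/C$, $n\ge C/h$ and $m>C$. There are a problem $\Theta$, a partition $\Theta=\Theta_1\cup\dots\cup\Theta_m$, and scores $s_\theta(x)\ge0$ that change by at most $1$ between neighbouring datasets, such that:

1. On a sample $x$ of size $n$ from $\theta\in\Theta$, we have $s_\theta(x)=0$ with probability at least $0.995$.
2. For every dataset $x$ and every $R\ge0$, at most $Ce^{hR}$ targets have $s_\theta(x)\le R$.
3. For every $x$ and $j$, at most one $\theta\in\Theta_j$ has $s_\theta(x)\le R_0:=\log(m/C)/(2h)$.

The problem can also be chosen to satisfy either one of the following.

- **(4a)** Every $(\varepsilon',\varepsilon'/C)$-DP learner that is $1/C$-accurate with $n'\ge n$ samples has $\varepsilon'n'\ge(2-\eta)hn$.
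- **(4b)** Every learner $A$ that is $0.49$-accurate with $n'$ samples has $\mathrm{adv}(A)\cdot n'\ge hn/C$.

Properties 1–3 let us build the candidate $M_j$ for the subclass $\Theta_j$. Property 4 is the lower bound for their union. The proof is in Appendix B.1.

### 3.6 Matching Algorithms

Say that a learner *$\zeta$-matches* $M_1,\dots,M_m$ at size $n$ if the following holds for every distribution on labelled examples and all $a,\beta$. Whenever some $M_j$ has error at most $a$ with probability at least $1-\beta$ from $n$ samples, the learner has error at most $a+\zeta$ with probability at least $1-\beta-4\zeta$.

**Theorem 6 (Upper Bounds).** Let $\zeta\in(0,1/2)$. In each case below, there is a learner that $\zeta$-matches the candidates at size $n$, and $n_0$ does not depend on $n$.

(a) If the candidates are $\varepsilon$-DP and $q\in(0,1)$, the learner uses $n/q+n_0$ samples and is $\varepsilon_q$-DP, where

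$$\varepsilon_q=\log\frac{1-q+qe^{\varepsilon}}{1-q+qe^{-\varepsilon}}.$$

In particular, $\varepsilon_{1/2}=\varepsilon$.

(b) If the candidates are $\rho$-zCDP, $m\ge3$, and $\rho\log m$ is small enough in terms of $\zeta$, the learner uses $(n+n_0)\sqrt{\log m}$ samples and is $O_\zeta(\rho)$-zCDP.

Both algorithms combine the random repetition of Papernot & Steinke (2022) with amplification by subsampling (Balle et al., 2018). The proof is in Appendix B.3.

Part (a) also shows why Theorem 3 must restrict $\varepsilon$. We have $\varepsilon_q\le\varepsilon+\log\frac1{1-q}$, so for large $\varepsilon$ a little extra data reduces the overhead to an additive constant.

## 4 Conclusion

The overhead of private hyperparameter tuning is inherent in private learning. In the high-privacy regime, its worst-case price in samples is a factor of $2$ under pure DP and $\Theta(\sqrt{\log m})$ under zCDP. In particular, no private model selection procedure can compete with arbitrary candidates at the same privacy level using only $o(n)$ extra samples. A proof that tuning is free must use properties of the candidates or of the data.

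**Limitations.** Our bounds are worst-case. The problem depends on $n$, and the candidates are designed for the proof. We do not show that DP-SGD on natural data pays this price. Our constants are large, and the accuracy threshold in Theorem 3 shrinks with $\eta$. We leave open the price under zCDP when $\rho\log m\gg1$, and whether Theorem 4 is tight.

## References

- M. Abadi et al. Deep learning with differential privacy. CCS, 2016.
- J. Acharya, Z. Sun, H. Zhang. Differentially private testing of identity and closeness of discrete distributions. NeurIPS, 2018.
- G. Arzhantseva, E. Guentner, J. Špakula. Coarse non-amenability and coarse embeddings. GAFA, 2012.
- B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling. NeurIPS, 2018.
- I. Ben-Eliezer, M. Krivelevich, B. Sudakov. The size Ramsey number of a directed path. JCTB, 2012.
- M. Bun, G. Kamath, T. Steinke, Z. S. Wu. Private hypothesis selection. NeurIPS, 2019.
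- M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
- T. T. Cai, A. Chakraborty, L. Vuursteen. The cost of adaptation under differential privacy. arXiv:2512.14337, 2025.
- E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Generalized private selection and testing with high confidence. ITCS, 2023.
- C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- B. Ghazi et al. Private hyperparameter tuning with ex-post guarantee. arXiv:2508.15183, 2025.
- A. Koskela, T. Kulkarni. Practical differentially private hyperparameter tuning with subsampling. arXiv:2301.11989, 2023.
- A. Koskela, R. Redberg, Y.-X. Wang. Privacy profiles for private selection. arXiv:2402.06701, 2024.
- J. Liu, K. Talwar. Private selection from private candidates. STOC, 2019.
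- I. Mironov. Rényi differential privacy. CSF, 2017.
- N. Papernot, T. Steinke. Hyperparameter tuning with Renyi differential privacy. ICLR, 2022.
- N. Prokof'ev, B. Svistunov. Worm algorithms for classical statistical models. Physical Review Letters, 2001.
- T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.
- H. Wang, S. Gao, H. Zhang, W. J. Su, M. Shen. DP-HyPO: an adaptive private hyperparameter optimization framework. arXiv:2306.05734, 2023.
- T. Wang, Z. Bu, L. Zhang. Towards hyperparameter transfer for differentially private optimization. arXiv:2610.22976, 2026.
- Z. Xiang, T. Wang, C.-L. Wang, D. Wang. Revisiting differentially private hyper-parameter tuning. arXiv:2402.13087, 2024.

## A Further Background

We use that $\mathrm D_\lambda$ is non-decreasing in $\lambda$ and that $e^{(\lambda-1)\mathrm D_\lambda}$ is jointly convex. We also need two elementary estimates.

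**Lemma 7.** Let $P,P'$ be mutually absolutely continuous, let $Z=\log(dP/dP')$, and let $0<\sigma\le1$. If $\mathbb E_P[e^{Z^2/\sigma^2}]\le5$, then $\mathrm D_\lambda(P\|P')\le4\sigma^2\lambda$ for all $\lambda>1$.

*Proof.* For $|t|\le1/\sigma$, the inequality $e^u\le u+e^{u^2}$ and Jensen's inequality give

$$\mathbb E_P[e^{tZ}]\le t\,\mathbb E_P[Z]+5^{t^2\sigma^2}\le1+t\,\mathbb E_P[Z]+4t^2\sigma^2.$$

At $t=-1$ the left side equals $1$, so $\mathbb E_P[Z]\le4\sigma^2$. Hence $\log\mathbb E_P[e^{tZ}]\le4\sigma^2t(t+1)$ for $0<t\le1/\sigma$. For $t>1/\sigma$, the bound $tZ\le t^2\sigma^2/4+Z^2/\sigma^2$ gives $\log\mathbb E_P[e^{tZ}]\le2t^2\sigma^2$. Now set $t=\lambda-1$. ∎

**Lemma 8.** If $P,P'$ have total variation distance $\Delta$, then $\mathrm D_\lambda(P\|P')\ge\min\{\lambda\Delta^2/4,\ \Delta/2\}$ for all $\lambda\ge1$.

*Proof.* For $\lambda\le2$, use Pinsker's inequality. For $2\le\lambda\le2/\Delta$, we may assume that $r=dP/dP'$ exists. We have

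$$r^\lambda\ge1+\lambda(r-1)+\tfrac12\lambda(\lambda-1)(r-1)_+^2.$$

Since $\mathbb E_{P'}[(r-1)_+]=\Delta$, taking expectations gives $e^{(\lambda-1)\mathrm D_\lambda}\ge1+\frac12\lambda(\lambda-1)\Delta^2$. Now apply $\log(1+u)\ge u/2$, valid on $[0,2]$. Larger $\lambda$ follow by monotonicity. ∎

## B Proofs from Section 3

### B.1 Proof of Generic Bound

Throughout, $B\ge2000$ is an integer and $N$ is sufficiently large in terms of $B$. Set

$$k=4BN,\quad b=\Big\lfloor\frac N{2B^3}\Big\rfloor,\quad z=\frac1{32B},\quad \xi=\frac1{\sqrt{\log B}},\quad g=\frac{\log(32B)}{4(1-\xi)}+\frac{\log2}{2\xi}.$$

Note that $\xi<0.4$, and that $g/\log B\to1/4$ as $B\to\infty$.

**Lemma 9 (The graph).** There is a connected simple graph $H=(V,E)$ with $|V|\le N$ such that:

- (i) all degrees are at most $2B$, and $|E|\ge B|V|/4$;
- (ii) every nonempty set of $s\le N/B^3$ vertices spans fewer than $2s$ edges;
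- (iii) $\sum_\Gamma z^{|\Gamma|}\le1/2$, where $\Gamma$ ranges over the cycles of $H$.

*Proof.* Take $N$ vertices and include each edge independently with probability $B/N$. For $s\le N/B^3$, the expected number of $s$-sets violating (ii) is at most

$$\Big(\frac{eN}s\Big)^s\Big(\frac{es}4\cdot\frac BN\Big)^{2s}=\Big(\frac{e^3B^2s}{16N}\Big)^s\le\Big(\frac2B\Big)^s.$$

So (ii) fails with probability at most $4/B$. The sum in (iii) has expectation at most $\sum_{i\ge3}(Bz)^i<10^{-4}$. There are at least $0.4BN$ edges with probability $1-o(1)$.

Delete every edge that touches a vertex of degree greater than $2B$. By Chebyshev's inequality, an edge that is present is deleted with probability at most $2/B$. The expected number of deletions is therefore at most $N$, and with probability at least $0.9$ it is at most $10N$.

With positive probability, then, (ii) and (iii) hold and at least $BN/4$ edges remain. Let $H$ be a component with the largest ratio of edges to vertices. ∎

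We use this graph in the construction of Section 3.3, noting that $|E|\le BN=k/4$. Let $\Omega$ be the set of states, and let $d$ denote Hamming distance between encodings. The states with a given head form a coset of the cycle space of $H$, so every vertex is the head of equally many states. Therefore

$$|\Theta|=|\Omega|\cdot|E|/|V|\ \ge\ B|\Omega|/4.\tag{3}$$

**Lemma 10 (Slow growth).** Every subset of $\Theta$ with Hamming diameter at most $D$ has at most $C_0e^{gD}$ elements, where $C_0=4Be^{2g}$.

*Proof.* We first show that, for every $X\subseteq E$,

$$\sum_{W\in\Omega}z^{|W\triangle X|}\le2.\tag{4}$$

The set $T=\partial X\triangle\{o\}$ has odd size, say $2t+1$. If $W$ has head $u$, then $\partial(W\triangle X)=T\triangle\{u\}$. Any edge set splits into cycles and paths that pair up its odd vertices. So $W\triangle X$ is an edge-disjoint union of cycles, one possibly empty path from a vertex of $T$ to $u$, and $t$ nonempty paths starting at distinct other vertices of $T$. These pieces determine $W$.

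Give a set of $i$ edges the weight $z^i$. The nonempty paths from a given vertex have total weight at most $\sum_{i\ge1}(2Bz)^i=1/15$. Collections of cycles have total weight at most $\prod_\Gamma(1+z^{|\Gamma|})\le e^{1/2}$. The sum in (4) is thus at most

$$(2t+1)\cdot\tfrac{16}{15}\cdot\tbinom{2t}t15^{-t}\cdot e^{1/2}\le2.$$

Next, let $F\subseteq\Omega$ be nonempty, with $|W\triangle W'|\le D'$ for all $W,W'\in F$. Let $p_e$ be the fraction of members of $F$ that contain $e$. Averaging over pairs gives $\sum_e2p_e(1-p_e)\le D'$. Call $e$ *balanced* if $\min\{p_e,1-p_e\}>\xi$. There are at most $D'/\xi$ balanced edges, and the sum of $\min\{p_e,1-p_e\}$ over the remaining edges is at most $D'/(2-2\xi)$.

Let $X(W)$ agree with $W$ on the balanced edges and with the majority of $F$ elsewhere. It takes at most $2^{D'/\xi}$ values, and the average of $|W\triangle X(W)|$ over $F$ is at most $D'/(2-2\xi)$. By Jensen's inequality and (4),

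$$|F|\cdot z^{D'/(2-2\xi)}\le\sum_{W\in F}z^{|W\triangle X(W)|}\le2\cdot2^{D'/\xi}.$$

That is, $|F|\le2e^{2gD'}$.

Finally, given a set of moves of diameter at most $D$, map each move to its smaller state. This map is at most $2B$-to-one, and its image satisfies the condition above with $D'=(D+2)/2$. ∎

The next lemma rules out an escape direction. Its proof adapts the depth-first search argument of Ben-Eliezer et al. (2012).

**Lemma 11 (No dense clusters).** Let $\mathcal S\subseteq\Omega$ be nonempty, with $|W\triangle W'|<b$ for all $W,W'\in\mathcal S$. Then some state in $\mathcal S$ is adjacent to at most $7$ states in $\mathcal S$.

*Proof.* Suppose not. We keep a stack of states from $\mathcal S$, starting with an arbitrary $W_0$, and mark a vertex of $H$ as visited when a state with that head is pushed. If the top state is adjacent to a state in $\mathcal S$ with an unvisited head, we push that state. Otherwise we pop the top state and mark its head as finished.

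The heads on the stack $W_0,\dots,W_t$ form a path with distinct vertices, so $t=|W_t\triangle W_0|<b$. The stack thus never holds more than $b$ states.

Stop when $b$ vertices are finished or the stack is empty. Let $F$ be the finished vertices and $U$ the visited ones. In both cases $1\le|U|\le2|F|\le N/B^3$. The states adjacent to a given state have distinct heads, so each vertex of $F$ has at least $8$ neighbours in $U$. Hence $U$ spans at least $4|F|\ge2|U|$ edges, contradicting Lemma 9(ii). ∎

For a learner $A$ and a state or move $v$, let $A_v$ be the output distribution of $A$ on a sample of size $n'$ labelled by $v$. States are not in $\Theta$, so $A$ need not be accurate on them.

**Lemma 12 (A distinguishing event).** Suppose that either (a) $J=1$ and $\alpha=1/(20B^4)$, or (b) $J=10^6B^4$ and $\alpha=0.49$. If $A$ is $\alpha$-accurate with $n'$ samples, then there are a move $\theta$, one of its states $W$, and an event $S$ such that

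$$A_\theta(S)\ge1/8\qquad\text{and}\qquad A_W(S)\le112/B.$$

*Proof.* For a classifier $y$, let $G_y$ be the graph on $\Omega$ whose edges are the moves against which $y$ has error at most $\alpha$. We claim that any two states $W,W'$ in the same component of $G_y$ satisfy $|W\triangle W'|<b$.

In case (a), any two edges of $G_y$ are within Hamming distance $2\alpha k$. So $|W\triangle W'|\le\alpha k+1<b$.

In case (b), suppose $|W\triangle W'|\ge b$, and follow a path of moves from $W$ to $W'$ in $G_y$. The distance from the first move changes by at most $2$ per step and reaches at least $2b-2$. Put $T=10^4$. For each $i\in[T]$, choose a move $\theta_i$ on the path for which this distance lies in $[ib/T,\ ib/T+2]$. These moves have pairwise distances at least $b/T-2\ge k/(20TB^4)$.

Regard all functions as $\pm1$-valued. By (2), the pairwise correlations of the $\theta_i$ are at most $e^{-10}<1/T$, while each has correlation at least $0.02$ with $y$. By Cauchy–Schwarz,

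$$0.02\,T\le\mathbb E\Big[y\sum_i\theta_i\Big]\le\sqrt{2T}.$$

This is false for $T=10^4$, which proves the claim.

Within each component of $G_y$, use Lemma 11 to repeatedly remove a state with at most $7$ remaining edges, and assign those edges to it. Every edge of $G_y$ is assigned to one of its two states, and no state receives more than $7$ edges.

Let $S_{\theta,W}$ be the set of classifiers $y$ for which $\theta$ is an edge of $G_y$ assigned to $W$. Summing over the $2|\Theta|$ incident pairs $(\theta,W)$, accuracy and (3) give

$$\sum A_\theta(S_{\theta,W})\ge\frac{|\Theta|}2,\qquad\sum A_W(S_{\theta,W})\le7|\Omega|\le\frac{28|\Theta|}B.$$

So some pair satisfies $A_\theta(S_{\theta,W})-\frac B{112}A_W(S_{\theta,W})\ge\frac18$, which implies both bounds. ∎

*Proof of Lemma 5.* For (4a), we take $B$ large in terms of $\eta$ and use case (a) of Lemma 12. For (4b), we take $B=2000$ and use case (b). The constant $C\ge\max\{C_0,20B^4\}$ will be large in terms of $B$.

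Put $\ell=g/h$ and $N=\lfloor(1-\xi)n/(4B\ell)\rfloor$. Since $h\le1/C$ and $nh\ge C$, we can make both $\ell$ and $N$ as large as we need. In particular,

$$(1-2\xi)\,\frac{hn}g\ \le\ k\ \le\ (1-\xi)\,\frac n\ell.\tag{5}$$

Let $\mathrm{mis}_x(\theta)$ be the number of examples in $x$ that $\theta$ mislabels. As in private hypothesis selection (Bun et al., 2019), we score a target by its worst pairwise contest:

$$s_\theta(x)=\max_{\theta'\in\Theta}\big[\mathrm{mis}_x(\theta)-\mathrm{mis}_x(\theta')+\ell\cdot d(\theta,\theta')\big].$$

This score is non-negative and changes by at most $1$ between neighbours. It also satisfies

$$s_\theta(x)+s_{\theta'}(x)\ge2\ell\cdot d(\theta,\theta').\tag{6}$$

*Property 1.* On a sample from $\theta$, we have $\mathrm{mis}_x(\theta)=0$. If $d(\theta,\theta')=i\ge1$, then $\mathrm{mis}_x(\theta')$ is Poisson with mean at least $ni/k\ge\ell i/(1-\xi)$, by (2) and (5). By a Chernoff bound, it falls below $\ell i$ with probability at most $e^{-\xi^2\ell i/2}$. By Lemma 10, there are at most $C_0e^{2gi}$ such $\theta'$. For large $\ell$, the union bound over all $i\ge1$ is at most $0.005$.

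*Property 2.* By (6), the targets with score at most $R$ form a set of diameter at most $R/\ell$. By Lemma 10, there are at most $C_0e^{hR}$ of them.

*Property 3.* Let $r=\log(m/C)/(2g)$. By Lemma 10, a ball of radius $r$ contains at most $m$ targets, including its centre. Greedy colouring therefore splits $\Theta$ into $m$ classes in which distinct targets are more than $r$ apart. By (6), two distinct targets in the same class have scores summing to more than $2\ell r=2R_0$.

*Property 4.* Take $\theta,W,S$ from Lemma 12. We use the standard coupling argument (Acharya et al., 2018) and label the same points by $\theta$ and by $W$. The number $Z$ of differing labels is Poisson with mean $\mu=n'\pi(1)$, and the two datasets are at most $2Z$ neighbouring steps apart.

For (4b), this gives

$$\frac1{16}\le\frac18-\frac{112}B\le2\mu\cdot\mathrm{adv}(A)\le\frac{2Jn'}k\,\mathrm{adv}(A),$$

and the claim follows from (5).

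For (4a), we have $\mu=n'/k\ge\ell\ge16/\xi^2$. By Chebyshev's inequality, $Z\le(1+\xi)\mu$ except with probability $1/16$. For datasets $x,x'$ at most $t$ steps apart, $(\varepsilon',\varepsilon'/C)$-DP gives

$$\mathbb P[A(x)\in S]\le e^{t\varepsilon'}\big(\mathbb P[A(x')\in S]+1/C\big).$$

Since $C\ge B$, we obtain $\frac18\le\frac1{16}+e^{2(1+\xi)\mu\varepsilon'}\cdot\frac{113}B$. Rearranging and using (5),

$$\varepsilon'n'\ \ge\ \frac{k\log(B/1808)}{2(1+\xi)}\ \ge\ \frac{1-2\xi}{1+\xi}\cdot\frac{\log(B/1808)}{2g}\cdot hn.$$

The coefficient of $hn$ tends to $2$ as $B\to\infty$. ∎

### B.2 Proofs of Definition-specific Bounds

Set $\beta=1/200$. Each candidate $M_j$ outputs a member of $\Theta_j$ or a failure symbol $\bot$, which is then postprocessed to a fixed classifier. If $\Theta_j$ is empty, $M_j$ always outputs $\bot$. Each construction below outputs a target of score zero with probability at least $1-\beta$. By Property 1, the candidates then cover $\Theta$.

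Given $x$, let $\theta_*$ minimize the score in $\Theta_j$. By Property 3, all other members of $\Theta_j$ have score greater than $R_0$. Let $\varphi$ be smooth and decreasing to zero. Writing $\varphi(s)=\int_s^\infty-\varphi'(R)\,dR$ and using Property 2, we get

$$\sum_{\theta\in\Theta_j\setminus\{\theta_*\}}\varphi(s_\theta(x))\ \le\ C\int_{R_0}^\infty-\varphi'(R)\,e^{hR}\,dR.\tag{7}$$

*Proof of Theorem 2.* Apply Lemma 5 with (4b) and $\eta=1/2$. Take

$$\kappa=\beta^2\rho/256,\qquad h=\sqrt{\kappa\log(m/C)/8}.$$

For small $c$, the hypotheses of the lemma hold and $h=\Omega(\sqrt{\rho\log m})$. Property (4b) then gives the advantage bound. The two consequences follow from $\mathrm{adv}(A)\le\sqrt{\rho'/2}$ and Lemma 8. It remains to construct the candidates.

Let $M_j$ output each $\theta\in\Theta_j$ with probability $w(s_\theta(x))$, where $w(s)=(1-\beta)e^{-\kappa s^2}$, and output $\bot$ otherwise. We have $R_0=4h/\kappa$, so $hR\le\kappa R^2/4$ for $R\ge R_0$. For large $m$, (7) gives

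$$\sum_{\theta\in\Theta_j}e^{-\kappa s_\theta(x)^2/2}\le1+2Ce^{-\kappa R_0^2/4}=1+2C\sqrt{C/m}\le1+\beta/2.\tag{8}$$

So $M_j$ is well defined, and $\bot$ always has probability at least $\beta/2$.

Fix neighbours $x,x'$. Let $Z$ be the log-likelihood ratio of $M_j(x)$ to $M_j(x')$, and put $\sigma=\sqrt\rho/2=8\sqrt\kappa/\beta$.

We have $|w'(s)|\le1.3\sqrt\kappa\,e^{-\kappa s^2/2}$. Applying (8) at both $x$ and $x'$, the probability of $\bot$ changes by at most $4\sqrt\kappa$. Hence $|Z(\bot)|\le\sigma$.

If $\theta$ has score $s$ on $x$, then $|Z(\theta)|\le\kappa(2s+1)$, so $Z(\theta)^2/\sigma^2\le\kappa s^2/8+1/32$. Using (8) again,

$$\mathbb E_{M_j(x)}\big[e^{Z^2/\sigma^2}\big]\le e+e^{1/32}(1+\beta/2)\le5.$$

By Lemma 7, $M_j$ is $\rho$-zCDP. ∎

*Proof of Theorem 3.* Apply Lemma 5 with (4a) and $h=\varepsilon/(1+\eta)^2$. This gives $\varepsilon'n'\ge(2-5\eta)\varepsilon n$, which suffices after rescaling $\eta$.

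For the candidates, put $\varepsilon_1=(1+\eta)h$ and $w(s)=1/(1+\beta e^{\varepsilon_1s})$. Let $M_j$ output each $\theta\in\Theta_j$ with probability $w(s_\theta(x))$, and output $\bot$ otherwise. Both $w(s_\theta)$ and $1-w(s_\theta)$ change by a factor of at most $e^{\varepsilon_1}\le e^\varepsilon$ between neighbours. So only $\bot$ remains to be checked.

Fix $x$. Let $w_*$ be the probability of $\theta_*$, and let $\tau$ be the total probability of the other targets. By (7) with $\varphi(s)=e^{-\varepsilon_1s}/\beta$,

$$\tau\le\frac{2C}{\beta\eta}\Big(\frac Cm\Big)^{\eta/2}\le\frac{\eta\beta}{16},$$

provided $m$ is large in terms of $\eta$ alone. Since $1-w_*\ge\beta/2$, the probability of $\bot$ is $p=1-w_*-\tau\ge\beta/4$. In particular, $M_j$ is well defined. On a neighbour of $x$, the probability of $\bot$ is at most

$$e^{\varepsilon_1}(1-w_*)-e^{-\varepsilon_1}\tau\ \le\ e^{\varepsilon_1}(p+2\varepsilon_1\tau)\ \le\ e^{(1+\eta)\varepsilon_1}p\ =\ e^\varepsilon p.$$

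Hence $M_j$ is $\varepsilon$-DP. ∎

*Proof of Theorem 4.* Apply Lemma 5 with (4b), $\eta=1/2$ and

$$h=\frac{\varepsilon\log(m/C)}{8\log(1/\delta)},\qquad\text{so that}\qquad R_0=\frac{4\log(1/\delta)}\varepsilon.$$

For small $c$, the hypotheses hold and (4b) gives the advantage bound.

The candidates use propose-test-release (Dwork & Lei, 2009). The learner $M_j$ outputs $\theta_*$ if $s_{\theta_*}(x)+\mathsf{Lap}(1/\varepsilon)\le R_0/2$, and outputs $\bot$ otherwise. A target of score zero is released with probability $1-\delta^2/2\ge1-\beta$.

Consider two neighbours. If the minimum score is at most $R_0-1$ on either of them, then by Property 3 both have the same unique minimizer. The output is then a postprocessing of the Laplace mechanism. Otherwise, both output $\bot$ with probability at least $1-\frac12e^\varepsilon\delta^2\ge1-\delta$. So $M_j$ is $(\varepsilon,\delta)$-DP. ∎

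### B.3 Proof of Upper Bounds

*Proof of Theorem 6.* Split the examples independently into a training pool of mean size $n/q$ and a validation pool of mean size $n_0$. One run proceeds as follows:

1. Pick $j\in[m]$ uniformly.
2. Keep each training example with probability $q$, using fresh randomness, and apply $M_j$.
3. Score the model by its number of validation mistakes plus Laplace noise.

Draw $K$ from the logarithmic distribution with $\log(1/\gamma)=\zeta^{-1}\log(m/\zeta)$, and return the lowest-scoring of $K$ runs. For (a), the noise has scale $2/\varepsilon_q$. For (b), we take $q=1$ and noise of scale $1/\sqrt\rho$, and apply the whole procedure to a single subsample of rate $q'=1/\sqrt{\log m}$.

*Utility.* The two pools are independent Poisson samples, and each run marginally trains on a sample of size $n$. Suppose $M_j$ has error at most $a$ with probability at least $1-\beta$. By Markov's inequality, its conditional success probability given the training pool exceeds $\zeta$, except with probability $\beta/(1-\zeta)\le\beta+2\zeta$. When it does, the probability that no run has error at most $a$ is at most

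$$f(1-\zeta/m)\le\frac{\log(m/\zeta)}{\log(1/\gamma)}=\zeta.$$

A score divided by $n_0$ is an unbiased estimate of the model's error, with variance tending to zero uniformly as $n_0\to\infty$. Since $\mathbb E[K]\le1/\gamma$, we can choose $n_0$ independently of $n$ so that all estimates are within $\zeta/2$, except with probability $\zeta$. The learner therefore $\zeta$-matches the candidates.

*Privacy in (a).* By convexity, we may condition on the split. Let $Q$ and $Q'$ be the distributions of one run before and after adding an example. Then $dQ'/dQ$ lies in an interval $[u,v]$ with $u\le1\le v$ and $v/u=e^{\varepsilon_q}$. For a training example the interval is $[1-q+qe^{-\varepsilon},\ 1-q+qe^\varepsilon]$. For a validation example it is $[e^{-\varepsilon_q/2},\ e^{\varepsilon_q/2}]$.

Let $t(y)$ be the $Q$-probability of a score lower than that of $y$. Scores have no atoms, so the best run has density

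$$f'(1-t(y))=\frac{1-\gamma}{(\gamma+(1-\gamma)t(y))\log(1/\gamma)}$$

with respect to $Q$. Replacing $Q$ by $Q'$ multiplies this expression by a factor in $[1/v,1/u]$. The overall likelihood ratio thus lies in $[u/v,\ v/u]$.

*Privacy in (b).* Given the split, one run is $\rho$-zCDP. Let $P$ and $P'$ be the output distributions when the added example is, respectively, excluded from and included in the outer subsample. By (1) and convexity, their Rényi divergences in both directions are at most $\rho\lambda+t$, where $t=4\sqrt{\rho\log(1/\gamma)}$. By hypothesis we may assume $t+\rho\le1$.

Let $Z=\log(dP'/dP)$ and $Y=(|Z|-t-\rho)_+$. A Chernoff bound gives $P'[Z>t+\rho+y]\le e^{-y^2/(4\rho)}$. The same bound holds under $P$, because $P\le P'$ on this event. By symmetry, $\mathbb P[Y>y]\le2e^{-y^2/(4\rho)}$ under every mixture of $P$ and $P'$. Hence $\mathbb E[e^{Y^2/(8\rho)}]\le3$ under every such mixture.

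The actual output distributions are $P$ and $(1-q')P+q'P'$. Their log-likelihood ratio is $\pm\psi(Z)$, where $\psi(u)=\log(1-q'+q'e^u)$. Since $\psi(0)=0$ and $0\le\psi'(u)\le\min\{1,q'e^{|u|}\}$, we have

$$|\psi(Z)|\le\nu+Y,\qquad\text{where }\nu=eq'(t+\rho)=O_\zeta(\sqrt\rho).$$

Put $\sigma^2=16\rho+4\nu^2$, which is at most $1$ for small $\rho$. Then $\mathbb E[e^{\psi(Z)^2/\sigma^2}]\le3e^{1/2}\le5$ under both output distributions. By Lemma 7, the learner is $4\sigma^2$-zCDP, and $4\sigma^2=O_\zeta(\rho)$. ∎
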